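\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,hmargin=20mm,vmargin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hyp}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\fT}{\boldsymbol{f}_{\boldsymbol{\Theta}_0}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\av}[1]{\langle #1\rangle}
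\newcommand{\nk}[1]{\lVert #1\rVert_k}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\st}{\mathsf{t}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\re}{Re}

\title{Minimax estimation of a mean planar curve modulo similarities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A closed planar curve of Sobolev regularity $s$ is to be recovered from $J$ noisy copies, each sampled at $k$ points and then randomly scaled, rotated and translated. The covariance of the noise is unknown, with largest eigenvalue at most $\gamma=O(k)$. Bigot and Charlier showed that a smoothed Procrustes mean is consistent when both $J$ and $k$ grow and $\gamma$ is small enough. We determine the minimax risk up to constants, for all $J$ and $k$. For Gaussian noise it is of order
\[
\min\Big\{\Big(\frac{\gamma}{Jk}\Big)^{\frac{2s}{2s+1}},\frac{\gamma}{J}\Big\}+\min\Big\{\frac{\gamma}{k},\frac{1}{\log J}\Big\}^2+\frac1J .
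\]
The mean curve can therefore be estimated consistently with $k$ fixed, whatever the covariance. If the noise is only assumed to have two moments, the middle term becomes $(\gamma/k)^2$, and the condition $\gamma/k\to0$ is necessary. We also find the minimax risks for the shape of the curve and for its empirically centered version.
\end{abstract}

\section{Introduction}

Outlines of similar objects are seldom recorded in a common system of coordinates. Two sources of variability must then be separated before an average outline can be computed: a perturbation of the curve itself, and a change of its position, size and orientation. This paper measures how accurately the separation can be carried out when the law of neither source is known.

\subsection{A deformable model for planar curves}

\paragraph{Deformable model.} We identify the plane with $\CC$, so that a configuration of $k$ points is a vector $\xx\in\CC^k$, and we put $\nk{\xx}^2=\frac1k\sum_{\ell=1}^k|x_\ell|^2$. A scalar is identified with the corresponding constant configuration. In this notation, the version of Goodall's perturbation model \cite{Goodall} studied by Bigot and Charlier \cite{BC} reads
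\begin{equation}\label{eq:model}
\Y_j=z_j(\ff+\bzeta_j)+b_j,\qquad z_j=e^{w_j},\quad w_j=a_j-i\alpha_j,\qquad j=1,\ldots,J.
\end{equation}
Here $\ff=(f(\ell/k))_{\ell=1}^k$ comes from a continuous closed curve $f:[0,1]\to\CC$, and $a_j,\alpha_j\in\R$ and $b_j\in\CC$ are the scaling, rotation and translation parameters. The deformations $(w_j,b_j)$ are i.i.d., the errors $\bzeta_j$ are i.i.d., and the two families are independent. Averages over the sample are written $\av{z}=\frac1J\sum_jz_j$, $\av{z\bzeta}=\frac1J\sum_jz_j\bzeta_j$, and so on. A bar always denotes complex conjugation.

\paragraph{Three targets.} The least demanding goal is to recover the shape of $\ff$, with the Procrustes loss
\[
d(\xx,\ff)=\min_{z,b\in\CC}\nk{z\xx+b-\ff}.
\]
The second is to recover the representative of this shape for which the $J$ deformation parameters sum to zero, namely
\begin{equation}\label{eq:fT}
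\fT=e^{\av w}\big(\ff+\av b/\av z\big).
\end{equation}
The third is to recover $\ff$ itself, the deformations being centered. The last two are the targets of the two statements of Theorem 1.1 in \cite{BC}.

\subsection{Earlier results on the mean curve and on its shape}

\paragraph{A fixed number of landmarks.} Planar Procrustes means converge to the shape of $\ff$ under isotropic noise, and may fail to do so otherwise \cite{KM,Le,Huck}. A bias of the order of the noise variance is found in \cite{MHP} for Fr\'echet means in quotient spaces. In models without scaling, estimators built on invariant moments avoid this bias \cite{Lele}, and Pumir, Singer and Boumal \cite{PSB} obtain optimal rates for an orbit of the orthogonal group under white Gaussian noise. The target in these works is an orbit, and smoothness plays no role.

\paragraph{Discretely sampled curves.} Suppose that $f$ has Sobolev regularity $s>\frac32$ and that the noise is Gaussian, with largest covariance eigenvalue $\gamma=o(k^{2s/(2s+1)})$. It is proved in \cite{BC} that, at a fixed confidence level, the squared errors of a smoothed Procrustes mean for $\fT$ and for $\ff$ are at most of order
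\begin{equation}\label{eq:old}
\sqrt{1+\gamma}\;k^{-\frac{s}{2s+1}}\qquad\text{and}\qquad\sqrt{1+\gamma}\;k^{-\frac{s}{2s+1}}+\frac1J.
\end{equation}
The first statement of that theorem requires the angles to range over an interval of length less than $\pi/4$. The second requires both $a_j$ and $\alpha_j$ to range over intervals of length less than $0.1$. We know of no sharper rates for this model.

The closest minimax result is due to Bigot and Gendre \cite{BG}, who treat real curves with random time shifts and white noise. For the orbit of the mean pattern they obtain the upper bound $k^{-1}+(Jk)^{-2s/(2s+1)}$ when $J\asymp k^\alpha$ with $0<\alpha\le\frac16$, and the lower bound $(Jk)^{-2s/(2s+1)}$. Without deformations, optimal rates for a mean function are given in \cite{CY}.

\paragraph{Unknown noise level.} Logarithmic rates are known to occur in additive deconvolution when the noise level is unknown \cite{Matias,BM}. One of our lower bounds rests on the same idea, that a small part of the noise can be passed off as signal. The deconvolution problem met below is multiplicative and two-dimensional, and its upper bound needs a separate argument.

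\subsection{Main contribution}

Fix $s>\frac12$, positive numbers $L,\tau,A,B,\Gamma$ with $2^s\tau^2<L$, and $0<\cA<\pi$. Throughout, $c$ and $C$ are positive constants that depend only on these seven numbers and may vary between occurrences. The same holds for the constants implicit in $O(\cdot)$ and $\asymp$. Let $J\ge2$, $k\ge3$ and $0<\gamma\le\Gamma k$.

\begin{hyp}\label{ass:f}
The Fourier coefficients $f_m=\int_0^1f(t)e^{-2\pi imt}dt$ satisfy $\sum_{m\in\Z}(1+m^2)^s|f_m|^2<L$, and $\min_{b\in\CC}\nk{\ff-b}\ge\tau$.
\end{hyp}

\begin{hyp}\label{ass:zeta}
Viewed as a vector of $\R^{2k}$, the error $\bzeta_j$ is centered, and all the eigenvalues of its covariance matrix are at most $\gamma$.
\end{hyp}

\begin{hyp}\label{ass:def}
The vector $(a_j,\alpha_j,b_j)$ is centered and belongs to $[-\frac A2,\frac A2]\times[-\frac\cA2,\frac\cA2]\times[-B,B]^2$.
\end{hyp}

The inequality $2^s\tau^2<L$ says that circles of radius slightly above $\tau$ satisfy Assumption \ref{ass:f}. The restriction $\gamma\le\Gamma k$ allows any correlation between the points, since one can take $\gamma=\Gamma k$ whenever $\E\nk{\bzeta_j}^2\le\Gamma$. Define the minimax risks
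\[
\mathcal R_1=\inf_{\hat\ff}\sup\E\,d^2(\hat\ff,\ff),\qquad
\mathcal R_2=\inf_{\hat\ff}\sup\E\nk{\hat\ff-\fT}^2,\qquad
\mathcal R_3=\inf_{\hat\ff}\sup\E\nk{\hat\ff-\ff}^2.
\]
The infimum is over all estimators. The supremum is over the curve, the law of the errors and the law of the deformations, in one of two settings.
\begin{description}
\item[General noise:] Assumptions \ref{ass:f}--\ref{ass:def} hold. We then put $\beta=\gamma/k$.
\item[Gaussian noise:] in addition, $\bzeta_j$ is Gaussian (possibly singular) and $\cA<\frac\pi2$. We then put $\beta=\min\{\gamma/k,\,1/\log J\}$.
\end{description}

\begin{theorem}\label{th:main}
Let $\Phi=\min\big\{(\frac{\gamma}{Jk})^{\frac{2s}{2s+1}},\frac\gamma J\big\}$.
\begin{itemize}
\item In both settings, for all $J\ge2$, $k\ge3$ and $0<\gamma\le\Gamma k$,
\begin{equation}\label{eq:rates}
\mathcal R_1\asymp\Phi,\qquad\mathcal R_2\asymp\Phi+\beta^2,\qquad\mathcal R_3\asymp\Phi+\beta^2+\frac1J.
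\end{equation}
The estimator $\hat\ff$ defined in \eqref{eq:est} attains the three rates.
\item In the Gaussian setting, for every $x>0$, each of the following events has probability at most $e^{-x}$:
\begin{gather*}
d^2(\hat\ff,\ff)\ge C(1+x)\Phi,\qquad\nk{\hat\ff-\fT}^2\ge C(1+x)(\Phi+\beta^2),\\
\nk{\hat\ff-\ff}^2\ge C(1+x)(\Phi+\beta^2+J^{-1}).
\end{gather*}
\end{itemize}
\end{theorem}

The hypotheses on the regularity, the noise and the amplitude of the deformations are all weaker than in \cite{BC}. Moreover, $\Phi+\beta^2$ never exceeds a constant times the \emph{square} of the first bound in \eqref{eq:old}. For $\gamma=1$, for instance, $k^{-s/(2s+1)}$ is replaced by at most $(Jk)^{-2s/(2s+1)}+k^{-2}$.

Statement \eqref{eq:rates} also decides whether a double asymptotic is needed. Under Gaussian noise, $\mathcal R_3\to0$ if and only if $J\to\infty$. If $k$ and $\gamma$ are fixed, then $\mathcal R_3\asymp(\log J)^{-2}$, although the shape is estimated at the rate $1/J$. Under general noise, $\mathcal R_3\to0$ if and only if $J\to\infty$ and $\gamma/k\to0$.

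\subsection{Organization of the paper}

Section \ref{sec:ident} reduces the effect of the deformations to one complex number and states the identifiability result behind the Gaussian rate. The estimator is constructed in Section \ref{sec:proc}. Section \ref{sec:conv} gives the upper and lower bounds that make up Theorem \ref{th:main}. Proofs are in Appendix \ref{app:proofs}, and three technical lemmas in Appendix \ref{app:tech}.

\section{Group structure and identifiability}\label{sec:ident}

\subsection{Averaging the deformations}

The numbers $z_j$ lie in a convex sector, so that
\begin{equation}\label{eq:zbar}
|\arg\av z|\le\cA/2,\qquad z_*:=e^{-A/2}\cos(\cA/2)\le|\av z|\le e^{A/2}.
\end{equation}
The average of the deformations is thus again a similarity, and
\begin{equation}\label{eq:avg}
\av\Y=\ff^\circ+\av{z\bzeta},\qquad\fT=q\ff^\circ,\qquad\text{where }\ff^\circ=\av z\ff+\av b,\quad q=\frac{e^{\av w}}{\av z}.
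\end{equation}
There is no need to align the curves one by one. It is enough to smooth their Euclidean mean and to estimate $q$, the ratio of the geometric to the arithmetic mean of the $z_j$.

Let $\Z_k=\Z\cap(-\frac k2,\frac k2]$ and $c_m(\xx)=\frac1k\sum_\ell x_\ell e^{-2\pi im\ell/k}$, so that $\nk\xx^2=\sum_{m\in\Z_k}|c_m(\xx)|^2$. By Lemma \ref{lem:alias}, there is $L_1=L_1(s,L)$ with
\begin{equation}\label{eq:sob}
\sum_{m\in\Z_k}(1+m^2)^s|c_m(\ff)|^2\le L_1.
\end{equation}
Let $M$ be the least positive integer with $L_1M^{-2s}\le\tau^2/2$. Put $\mathcal M=\{m\in\Z_k:1\le|m|\le M\}$ and $\tau_0=\tau/(4\sqrt M)$. Assumption \ref{ass:f} gives $\sum_{m\in\mathcal M}|c_m(\ff)|^2\ge\tau^2/2$, hence
\begin{equation}\label{eq:big}
\max_{m\in\mathcal M}|c_m(\ff)|\ge2\tau_0.
\end{equation}
If $m\in\mathcal M$ and $|c_m(\ff)|\ge\tau_0$, then
\begin{equation}\label{eq:Xj}
c_m(\Y_j)=\theta e^{w_j}(1+\eta_j),\qquad\theta=c_m(\ff),\quad\eta_j=\frac{c_m(\bzeta_j)}{\theta},\quad\E|\eta_j|^2\le\frac{2\gamma}{k\tau_0^2}.
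\end{equation}

\subsection{The scalar model}

Let $\cW=[-\frac A2,\frac A2]+i[-\frac\cA2,\frac\cA2]$ and $v_0=2\Gamma/\tau_0^2$. In view of \eqref{eq:Xj}, we call \emph{scalar model} a representation
\[
X=ZU,\qquad Z=\theta e^w,\qquad U=1+\eta,
\]
where $\tau_0\le|\theta|\le\sqrt{L_1}$, the variable $w$ is centered with values in $\cW$, and $\eta$ is an independent centered Gaussian vector of $\R^2=\CC$ with $\E|\eta|^2\le v_0$. Laws on $\CC$ are compared with the distance
\[
W(P,P')=\inf\big\{\E\min(1,|X-X'|):X\sim P,\ X'\sim P'\big\}.
\]

The factor $1+\eta$ acts as an extra scaling and rotation. Its logarithm is in general not centered, so confusing it with $e^w$ biases the value of $\theta$. The next theorem states that $\theta$ is nevertheless determined by the law of $X$, with no condition on the covariance of $\eta$.

\begin{theorem}\label{th:stab}
Let $\cA<\frac\pi2$. If two scalar models have parameters $\theta,\theta'$ and laws $P,P'$, then
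\[
|\theta-\theta'|\le\frac{C}{\log\big(e+1/W(P,P')\big)}.
\]
In particular, $P=P'$ implies $\theta=\theta'$.
\end{theorem}

\section{The estimating procedure}\label{sec:proc}

\subsection{A smoothing step}

Put $\varepsilon^2=\gamma/(Jk)$ and $\lambda=\lceil\varepsilon^{-2/(2s+1)}\rceil$. As $\varepsilon^2\le\Gamma$,
\begin{equation}\label{eq:Phi}
\lambda\asymp\varepsilon^{-2/(2s+1)},\qquad\Phi\asymp\varepsilon^2\min\{\lambda,k\}\ge\varepsilon^2.
\end{equation}
We use the low pass filter $\mathbf A^\lambda$ of \cite{BC}, which keeps the frequencies $m\in\Z_k$ with $|m|\le\lambda$, and we estimate $\ff^\circ$ by $\mathbf A^\lambda\av\Y$.

\subsection{Estimation of the scaling and rotation factor}

For $m\in\mathcal M$, write $X_j=c_m(\Y_j)$. We define two estimators $\hat q^{(1)}_m$ and $\hat q^{(2)}_m$ of $q$. Both are set to $1$ if $|\av X|<\tau_0z_*/2$. Otherwise they are given by the formulas below.

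\paragraph{A geometric mean.} By \eqref{eq:zbar}, the ratios $z_j/\av z$ lie in a fixed compact subset of $\CC\setminus(-\infty,0]$. Fix a smooth, compactly supported function $\Lambda:\CC\to\CC$ equal on this set to the principal logarithm $\Log$, and put
\[
\hat q^{(1)}_m=\exp\Big(\frac1J\sum_{j=1}^J\Lambda\big(X_j/\av X\big)\Big).
\]

\paragraph{A minimum distance estimator.} We follow the principle of Wolfowitz \cite{Wolf}. The space of laws on $\CC$ is separable for $W$, so we can fix a sequence of scalar models whose laws $P^{(n)}$ are dense among the laws of all scalar models. Let $P_J$ be the empirical law of the $X_j$. Let $\hat\theta$ be the parameter of the first model for which $W(P_J,P^{(n)})\le\inf_{n'}W(P_J,P^{(n')})+1/J$, and put
\[
\hat q^{(2)}_m=\hat\theta/\av X.
\]

\paragraph{The estimator of the curve.} Take $\hat q_m=\hat q^{(2)}_m$ in the Gaussian setting when $\gamma/k>1/\log J$, and $\hat q_m=\hat q^{(1)}_m$ in all other cases. Note that $0<|\hat q_m|\le C$. With $\hat m$ the smallest maximizer of $|c_m(\av\Y)|$ over $\mathcal M$, we set
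\begin{equation}\label{eq:est}
\hat\ff=\hat q_{\hat m}\,\mathbf A^\lambda\av\Y.
\end{equation}

\section{Convergence results}\label{sec:conv}

For a random variable $V\ge0$, the notation $V\preceq a$ means that $(\E V^p)^{1/p}\le C\sqrt p\,a$ for $p=2$, and for all $p\ge2$ if the noise is Gaussian.

\subsection{Upper bounds}

\begin{proposition}\label{prop:q}
Suppose that Assumptions \ref{ass:f}--\ref{ass:def} hold, and let $m\in\mathcal M$ satisfy $|c_m(\ff)|\ge\tau_0$. Then $|\hat q^{(1)}_m-q|\preceq\varepsilon+\gamma/k$. In the Gaussian setting, $|\hat q^{(2)}_m-q|\preceq1/\log J$.
\end{proposition}

\begin{theorem}\label{th:upper}
In both settings,
\[
d(\hat\ff,\ff)\preceq\sqrt\Phi,\qquad\nk{\hat\ff-\fT}\preceq\sqrt\Phi+\beta,\qquad\nk{\hat\ff-\ff}\preceq\sqrt\Phi+\beta+J^{-1/2}.
\]
\end{theorem}

The case $p=2$ gives the upper bounds in \eqref{eq:rates}. Markov's inequality with $p=\max\{2,x\}$ gives the second statement of Theorem \ref{th:main}.

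\begin{remark}
When $\hat q^{(1)}_m$ is used, the first two bounds, with $\beta=\gamma/k$, are proved conditionally on the deformations. Like the first statement of Theorem 1.1 in \cite{BC}, they do not require the deformations to be centered.
\end{remark}

\subsection{Lower bounds}

\begin{theorem}\label{th:lower}
In both settings, $\mathcal R_1\ge c\Phi$, $\mathcal R_2\ge c(\Phi+\beta^2)$ and $\mathcal R_3\ge c(\Phi+\beta^2+J^{-1})$.
\end{theorem}

Together with Theorem \ref{th:upper}, this proves Theorem \ref{th:main}.

\begin{remark}
The term $\beta^2$ is a worst case over the covariance matrices. It comes from errors proportional to $\ff$, and we do not claim that it is needed for white noise. For Gaussian noise and $\frac\pi2\le\cA<\pi$, our proofs give \eqref{eq:rates} when $\gamma/k\le1/\log J$ and leave the other case open. Finally, $\hat\ff$ depends on $\gamma$ and on the constants of the model, and we offer no efficient algorithm for $\hat q^{(2)}_m$.
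\end{remark}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{th:stab}}

Since $\theta$ and $\theta'$ are bounded, it suffices to prove that $|\theta-\theta'|\le C/\cL$ whenever $W(P,P')<e^{-\cL}$ and $\cL$ exceeds a large constant. Couple $X$ and $X'$ so that $\E\min(1,|X-X'|)\le e^{-\cL}$. Primes refer to the second model. The law of $\eta$ is described by
\[
v=\E|\eta|^2,\qquad\rho=\E\eta^2,\qquad|\rho|\le v\le v_0.
\]
By Wick's formula, $\E\eta^{2n}=\frac{(2n)!}{2^nn!}\rho^n$, and odd moments vanish. We assume $v\ge v'$ and put
\[
r=\max\{|\rho|,|\rho'|\},\qquad N=\Big\lfloor\frac{c_0\cL}{\log(e+v\cL)}\Big\rfloor,
\]
with a small constant $c_0\le\frac14$. Then $N\ge c\cL/\log\cL$, so $N$ is large and $N^{-2}\le C/\cL$.

As is common for Gaussian mixtures (see e.g.\ \cite{WY}), we first compare moments and then use polynomial approximation. A monomial $F$ of degree $n\ge1$ in $x,\bar x$ satisfies
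\[
|F(x)-F(x')|\le2n(1+|x|+|x'|)^n\min(1,|x-x'|).
\]
The $L^{2n}$ norms of $X$ and $X'$ are at most $C\sqrt{1+vn}$. By the Cauchy--Schwarz inequality, $|\E F(X)-\E F(X')|\le(C(1+vn))^ne^{-\cL/2}$. If $c_0$ is small enough, it follows that
\begin{equation}\label{eq:mom}
|\E F(X)-\E F(X')|\le e^{-N}\quad\text{for all monomials $F$ in $x,\bar x$ of degree at most }N.
\end{equation}

Because $\cA<\frac\pi2$, each of $Z$, $Z^2$, $Z^{-1}$, $Z^{-2}$ and $\bar Z/Z$ takes its values in a sector of opening at most $2\cA<\pi$. Hence
\begin{equation}\label{eq:nonzero}
|\E Z|\asymp|\E Z^2|\asymp|\E Z^{-1}|\asymp|\E Z^{-2}|\asymp|\E(\bar Z/Z)|\asymp1.
\end{equation}
We rotate both models by the same angle so that $\E X=\E Z>0$. Then $|\arg\theta|\le\cA/2$ and, by \eqref{eq:mom}, $|\arg\theta'|\le\cA/2+Ce^{-N}$. Thus $\theta e^{\cW}$ and $\theta'e^{\cW}$ lie in a fixed compact subset $\mathcal K$ of the open right half-plane.

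Lemma \ref{lem:large} below proves the theorem when $r\ge K/N$. Lemmas \ref{lem:small} and \ref{lem:rho} together prove it when $r<K/N$.

\subsubsection*{Large anisotropy}

\begin{lemma}\label{lem:large}
There is a constant $K$ such that $|\theta-\theta'|\le e^{-cN}$ if $r\ge K/N$.
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $K$. We do not use $v\ge v'$, so we may suppose $|\rho|=r$. Say that a quantity is \emph{shared} if its values in the two models differ by at most $e^{C/r-cN}$. As $r\le v_0$, constant factors and fixed powers of $1/r$ are absorbed by $e^{C/r}$. Among quantities of modulus at most $e^{C/r}$, the property is preserved by sums, by products, and by division by a shared quantity of modulus at least $e^{-C/r}$.

\emph{Two functionals.} Let $\Omega=\rho\theta^2e^{2\cW}$. For $\psi$ holomorphic near $\Omega$ and $\iota\in\{0,1\}$, put
\[
\cE_\iota(\psi)=\E\sum_{n\ge0}\frac{2^nZ^{2n+\iota}}{(2n+\iota)!}\,\psi^{(n)}(\rho Z^2).
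\]
Expanding $\E(1+\eta)^{2p+\iota}$ by the binomial formula gives
\begin{equation}\label{eq:Emom}
\cE_\iota(x^p)=\frac{2^pp!}{(2p+\iota)!}\,\E X^{2p+\iota},\qquad\text{with }\frac{2^pp!}{(2p+\iota)!}\le\frac1{p!}.
\end{equation}
Fix a pair $(E,\Psi)$ as in Lemma \ref{lem:walsh}. Let $|\omega|=r$, and suppose that $E$ contains the $c$-neighborhoods of $\Omega/\omega$ and $\Omega'/\omega$. We claim that
\begin{equation}\label{eq:shared}
\cE_\iota\big(\Psi(\cdot/\omega)\big)\text{ is shared.}
\end{equation}
Indeed, by Cauchy's estimates on discs of radius $cr$, replacing $\Psi$ by its approximant $\Psi_D$ changes the functional by at most
\[
Ce^{-cD}\sum_n\frac{(C/r)^nn!}{(2n)!}\le e^{C/r-cD}
\]
in either model. If $2D+1\le N$, then \eqref{eq:mom} and \eqref{eq:Emom} show that the two values of $\cE_\iota(\Psi_D(\cdot/\omega))$ differ by at most $C^{D+1}e^{1/r-N}$. Taking $D=\lfloor\delta N\rfloor$ with a small constant $\delta$ proves \eqref{eq:shared}.

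\emph{The moduli of $\rho$ and $\rho'$ are comparable.} Take $\omega=\rho\theta^2/|\theta|^2$. Then $\Omega/\omega=|\theta|^2e^{2\cW}$ lies in a fixed compact subset of the open right half-plane. Choose a closed disc in that half-plane containing this subset in its interior, and a disjoint closed disc centered at $0$. Let $E$ be their union, with $\Psi=1$ near the first disc and $\Psi=0$ near the second. If $|\rho'|/r$ were below a small constant, \eqref{eq:shared} would apply, with values $1$ and $0$ for $\iota=0$. This gives $1\le e^{(C/K-c)N}$, which is false for large $K$. So $|\rho'|\ge cr$.

\emph{Recovery of $\rho$.} The arguments of the points of $\Omega$ and $\Omega'$ fill two arcs of length $2\cA$, which leave free an arc of length at least $\pi-2\cA$. Choose now $\omega$ so that $-\omega$ points to the middle of that arc. Then $\Omega/\omega$ and $\Omega'/\omega$ lie in $\{c\le|x|\le C,\ |\arg x|\le\frac\pi2+\cA\}$. Let $E$ be a slightly larger annular sector avoiding $(-\infty,0]$. Fix a root $\omega^{1/2}$ and define $x^{1/2}=\omega^{1/2}(x/\omega)^{1/2}$, the last root being principal. By \eqref{eq:shared}, the quantities $\cE_\iota(x^{\pm1/2})$ and $\cE_0(\Log(x/\omega))$ are shared.

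Since $\theta e^{\cW}$ is connected, $(\rho Z^2)^{1/2}=Z/\xi$ for a deterministic $\xi$ with $\xi^2=1/\rho$. Let $e_n=(-\xi^2/2)^n/n!$. Differentiating the powers, we find
\[
\cE_1(x^{-1/2})=\xi\sum_{n\ge0}\frac{e_n}{1+2n},\qquad
\cE_0(x^{1/2})=\frac{\E Z}{\xi}\sum_{n\ge0}\frac{e_n}{1-2n},\qquad
\cE_1(x^{1/2})=\frac{\E Z^2}{\xi}\sum_{n\ge0}\frac{e_n}{1-4n^2}.
\]
Put $H=\int_0^\xi e^{-t^2/2}dt$ and $G=e^{-\xi^2/2}/\xi$. Using $\E X=\E Z$ and $\E X^2=(1+\rho)\E Z^2$, these formulas become
\[
\cE_1(x^{-1/2})=H,\qquad\cE_0(x^{1/2})=(H+G)\,\E X,\qquad2\cE_1(x^{1/2})=H\,\E X^2+G\,\E Z^2.
\]
In both models $|H|$, $|G|$ and $1/|G|$ are at most $e^{C/r}$. With \eqref{eq:mom} and \eqref{eq:nonzero}, we deduce successively that $H$, $G$, $\E Z^2$ and $\rho=\E X^2/\E Z^2-1$ are shared.

\emph{Recovery of $\theta$.} By connectedness again, $\Log(\rho Z^2/\omega)=\Log(\rho\theta^2/\omega)+2w$. As $\E w=0$,
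\[
\cE_0\big(\Log(x/\omega)\big)=\Log(\rho\theta^2/\omega)+S(1/\rho),\qquad S(x)=-\sum_{n\ge1}\frac{(n-1)!}{(2n)!}(-2x)^n.
\]
The derivative of $S$ is bounded by $Ce^{C|x|}$, so $S(1/\rho)$ is shared. Hence so are $\rho\theta^2/\omega$ and $\theta^2$. Since $\theta,\theta'\in\mathcal K$, we have $|\theta+\theta'|\ge c$, and therefore $|\theta-\theta'|\le e^{(C/K-c)N}$. It remains to take $K$ large.
\end{proof}

\subsubsection*{Small anisotropy}

The constant $K$ is now fixed, and we suppose $r<K/N$. Fix $\delta_0\in(0,\frac12)$ and a closed disc $E_0$ in the open right half-plane that contains $z(1+y)$ for all $z\in\mathcal K$ and $|y|\le\delta_0$. Put $T=\delta_0^2N/(2K)$, so that $2rT\le\delta_0^2$. We use the three multiplicative functions
\[
F_0(x)=1/x,\qquad F_1(x)=\bar x/x,\qquad F_2(x)=1/x^2.
\]
Let $\sm_n=\E F_n(Z)$ and $\st_n=\E F_n(U)$. Here $\st_n$ will only be used when $U$ has a density, and $\st_2$ is a principal value. Let also
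\begin{equation}\label{eq:a}
h_p=\int_0^Te^{-t}(1-2\rho t)^{\frac12-p}dt\quad(p=1,2),\qquad\sa_0=h_1,\quad\sa_1=h_1-vh_2,\quad\sa_2=h_2.
\end{equation}
The idea is as follows. Integrating $F_n$ against the law of $X$ gives $\sm_n\st_n$. Integrating a polynomial that approximates $F_n$ near $\mathcal K$ gives instead $\sm_n\sa_n$, because the polynomial ignores the singularity at $0$. The ratio of the two results is free of the law of $Z$, and it carries information on $\rho$.

\begin{lemma}\label{lem:small}
If $r<K/N$, then $|\sm_n\sa_n-\sm_n'\sa_n'|\le Ce^{-cN}$ for $n=0,1,2$, and
\[
|\theta-\theta'|\le C\big(|\rho-\rho'|+N^{-2}\big).
\]
\end{lemma}

\begin{proof}
Let $t$ be standard exponential and $\vartheta$ uniform on $[0,2\pi]$, with $t,\vartheta,Z$ independent. Put $V=1+\sqrt{2\rho t}\cos\vartheta$. As $\sqrt{2t}\cos\vartheta$ is standard normal, $\E V^n=\E U^n$ for all $n\ge0$. For every polynomial $\psi\in\CC[x]$ we thus have, with a Gaussian integration by parts for the second identity,
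\begin{equation}\label{eq:V}
\E\psi(X)=\E\psi(ZV),\qquad\E\big[\bar X\psi(X)\big]=\E\big[\bar Z\psi(ZV)+v|Z|^2\psi^{(1)}(ZV)\big].
\end{equation}
Let $\Psi$ be one of $1/x$, $1/x^2$ and $\Log x$. Apply Lemma \ref{lem:walsh} on a disc slightly larger than $E_0$, and take $\psi=\Psi_D$ with $D<N$.

On $\{t\le T\}$ we have $ZV\in E_0$, where $\Psi_D-\Psi$ and its derivative are $O(e^{-cD})$. Since $rD\le K$, the $L^{2D}$ norm of $V$ is bounded. By the Cauchy--Schwarz inequality, the event $\{t>T\}$ then contributes at most $C^{D+1}e^{-T/2}$ to the right-hand sides of \eqref{eq:V}. By \eqref{eq:mom}, the left-hand sides differ between the two models by at most $C^{D+1}e^{-N}$. Choose $D=\lfloor\delta N\rfloor$ with $\delta$ small. It follows that the quantities
\[
\E\big[\Psi(ZV);\,t\le T\big]\qquad\text{and}\qquad\E\big[\bar Z\Psi(ZV)+v|Z|^2\Psi^{(1)}(ZV);\,t\le T\big]
\]
differ between the two models by $O(e^{-cN})$.

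For $p=1,2$, the mean of $V^{-p}$ over $\vartheta$ is $(1-2\rho t)^{\frac12-p}$. So $\Psi=1/x$ yields $\sm_0\sa_0$ and $\sm_1\sa_1$, and $\Psi=1/x^2$ yields $\sm_2\sa_2$. This is the first claim. Next, $\Log(ZV)=\Log\theta+w+\Log V$ on $\{t\le T\}$. Odd powers of $\cos\vartheta$ have mean zero, so
\[
\E\big[\Log(ZV);\,t\le T\big]=\Log\theta-\rho/2+O(r^2+e^{-cN}).
\]
This gives the second claim.
\end{proof}

The trivial bound $|\rho-\rho'|\le2K/N$ would lose a factor $\log(e+v\cL)$. The next lemma removes it.

\begin{lemma}\label{lem:rho}
If $r<K/N$, then $|\rho-\rho'|\le C/\cL$.
\end{lemma}

\begin{proof}
Let $K_1$ be a large constant. If $v\cL\le K_1$, the result follows from $r\le v$. Suppose $v\cL>K_1$, and put
\begin{equation}\label{eq:kappa}
\kappa=\frac{K}{Nv}\le C\,\frac{\log(e+v\cL)}{v\cL}.
\end{equation}
Then $r\le\kappa v$, and $\kappa$ can be made as small as we wish through the choice of $K_1$. The constants below do not depend on $K_1$.

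\emph{The variances are comparable.} As $|\rho|\le v/2$, the density of $U$ is at least $ce^{-C/v}$ on the unit disc. Fix $\delta_1>0$ so small that $|X'|\le2\delta_1$ implies $|\eta'|\ge\frac12$. The coupling gives
\[
ce^{-C/v}\le\PP(|X|\le\delta_1)\le\PP(|X'|\le2\delta_1)+Ce^{-\cL}\le4e^{-c/v'}+Ce^{-\cL},
\]
where $e^{-c/0}=0$. Since $1/v<\cL/K_1$, the last term is at most half of the left-hand side. Thus $1/v'\le C/v$, and $|\rho'|\le C\kappa v'$.

\emph{The singular integrals are close.} The eigenvalues of the covariance matrices of $\eta$ and $\eta'$ are now all of order $v$. Hence $X$ and $X'$ have densities whose gradients are bounded by $Cv^{-3/2}\le C\cL^{3/2}$. Let $\varphi$ be the radial function equal to $0$ for $|x|\le\delta$, to $1$ for $|x|\ge2\delta$, and affine in $|x|$ in between. The supremum and the Lipschitz constant of $F_n\varphi$ are $O(\delta^{-3})$. Each $F_n$ has mean zero on circles centered at $0$, so the integral of $F_n(1-\varphi)$ against either density is $O(\delta\cL^{3/2})$. Moreover $\E F_n(X)=\sm_n\st_n$. For the principal value this holds because $|Z|$ is bounded above and below. With $\delta=e^{-\cL/4}$ we obtain
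\[
|\sm_n\st_n-\sm_n'\st_n'|\le C\big(\delta^{-3}e^{-\cL}+\delta\cL^{3/2}\big)\le Ce^{-cN}.
\]

\emph{Elimination of $Z$.} Put $\sd_n=\sa_n-\st_n$ and
\begin{equation}\label{eq:I}
I_0=\Log\frac{\sa_0}{\sd_0},\qquad I_1=1-\frac{\sd_0\sa_1}{\sa_0\sd_1},\qquad I_2=\frac{\sa_0\sd_2}{\sd_0\sa_2}-1.
\end{equation}
Lemma \ref{lem:gauss} applies to both models, with $C\kappa$ in place of $\kappa$. Indeed, $T\asymp N$, $1/v'\le C\kappa N$ and $\kappa\ge c/N$.

The $I_n$ are unchanged if every pair $(\sa_n,\sd_n)$ is replaced by $(\sm_n\sa_n,\sm_n\sd_n)$. These pairs differ between the two models by $O(e^{-cN})$. By \eqref{eq:nonzero} and \eqref{eq:denom}, for $\kappa$ small enough,
\[
|I_n-I_n'|\le Ce^{C/v-cN}\le Ce^{-cN/2}\le C\kappa^4,\qquad n=0,1,2.
\]
In the notation of Lemma \ref{lem:gauss}, the expansions \eqref{eq:exp} now give
\[
|\mu-\mu'|\le C\kappa,\qquad|\nu_2-\nu_2'|\le C\kappa^2,\qquad|\nu_1-\nu_1'|^3\le4|\nu_1^3-\nu_1'^3|\le C\kappa^4.
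\]
Since $\rho=\nu/(2\mu)+O(v\kappa^2)$ and $\mu\asymp\mu'\asymp1/v$, we conclude from \eqref{eq:kappa} that
\[
|\rho-\rho'|\le Cv\kappa^{4/3}\le\frac C\cL\cdot\frac{\log^{4/3}(e+v\cL)}{(v\cL)^{1/3}}\le\frac C\cL.\qedhere
\]
\end{proof}

This ends the proof of Theorem \ref{th:stab}.\qed

\subsection{Proof of Proposition \ref{prop:q}}

With the notation \eqref{eq:Xj}, $\av X=\theta\av z(1+h)$, where $h=\av{z\eta}/\av z$. Conditionally on the deformations, $h$ is centered with second moment $O(\varepsilon^2)$, and it is Gaussian if the noise is. Hence $|h|\preceq\varepsilon$. If $|h|>\frac12$, the errors of both estimators are at most $C|h|$, because $q$ and the estimators are bounded. If $|h|\le\frac12$, then $|\av X|\ge\tau_0z_*/2$ and the formulas of Section \ref{sec:proc} apply.

\paragraph{The geometric mean.} By \eqref{eq:zbar} and $\cA<\pi$, we have $\Lambda(z_j/\av z)=w_j-\Log\av z$. The exponential of the average of these numbers is $q$. As $\Lambda$ is Lipschitz with compact support, $|\Lambda(x/(1+h))-\Lambda(x)|\le C|h|$ for all $x\in\CC$ and $|h|\le\frac12$. Therefore
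\[
|\hat q^{(1)}_m-q|\le C\big(|h|+|\av D|\big),\qquad D_j=\Lambda\Big(\frac{z_j(1+\eta_j)}{\av z}\Big)-\Lambda\Big(\frac{z_j}{\av z}\Big).
\]
Condition on the deformations. The $D_j$ are then independent and $|D_j|\le C|\eta_j|$. The linear term in the Taylor expansion of $D_j$ is centered, so $|\E D_j|\le C\E|\eta_j|^2\le C\gamma/k$. The variance of $\av D$ is $O(\varepsilon^2)$. For Gaussian noise, $\av D$ is a $C\varepsilon$-Lipschitz function of a standard Gaussian vector of $\R^{2J}$. By Gaussian concentration \cite{Massart}, its centered $L^p$ norm is at most $C\sqrt p\,\varepsilon$. In all cases $|\av D|\preceq\varepsilon+\gamma/k$.

\paragraph{The minimum distance estimator.} Let $P$ be the law of $X_1$ and $W_J=W(P_J,P)$. With $R=\lceil J^{1/6}\rceil$, divide $[-R,R]^2$ into $4R^4$ squares $Q$ of side $1/R$. Matching as much mass as possible within each square gives
\[
\E W_J\le\frac{\sqrt2}{R}+2\PP(|X_1|\ge R)+\sum_Q\sqrt{P(Q)/J}\le CJ^{-1/6}.
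\]
Changing one observation changes $W_J$ by at most $1/J$. The bounded differences inequality \cite{Massart} then yields $W_J\preceq J^{-1/6}$.

The law of the selected model is within $2W_J+1/J$ of $P$. If $W_J\le J^{-1/12}$, Theorem \ref{th:stab} gives $|\hat\theta-\theta|\le C/\log J$. Otherwise $|\hat\theta-\theta|\le C\le CJ^{1/12}W_J$. Hence $|\hat\theta-\theta|\preceq1/\log J$. Finally,
\[
|\hat q^{(2)}_m-q|\le C\big(|\hat\theta-\theta|+|\av w|+|h|\big).
\]
Here $|\av w|\preceq J^{-1/2}$ by Hoeffding's inequality, and $\varepsilon\le CJ^{-1/2}\le C/\log J$.\qed

\subsection{Proof of Theorem \ref{th:upper}}

By \eqref{eq:avg},
\[
\mathbf A^\lambda\av\Y-\ff^\circ=\av z(\mathbf A^\lambda\ff-\ff)+\mathbf A^\lambda\av{z\bzeta}.
\]
The first term vanishes if $\lambda\ge k/2$. Otherwise its squared norm is at most $C\lambda^{-2s}\le C\Phi$, by \eqref{eq:sob} and \eqref{eq:Phi}. Given the deformations, $\av{z\bzeta}$ is centered and its covariance has eigenvalues at most $e^A\gamma/J$. So $\E|c_m(\av{z\bzeta})|^2\le2e^A\varepsilon^2$, and the second term has mean squared norm at most $C\varepsilon^2\min\{\lambda,k\}$. For a centered Gaussian vector, the $L^p$ norm of its length is at most $C\sqrt p$ times the $L^2$ norm. Thus
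\begin{equation}\label{eq:lin}
\nk{\mathbf A^\lambda\av\Y-\ff^\circ}\preceq\sqrt\Phi.
\end{equation}
Since $\hat q_{\hat m}\ne0$, we have $d(\hat\ff,\ff)\le\nk{\mathbf A^\lambda\av\Y-\ff^\circ}/z_*$. This is the first bound.

Let $\Xi=\sum_{m\in\mathcal M}|c_m(\av{z\bzeta})|\preceq\varepsilon$. If $|c_{\hat m}(\ff)|<\tau_0$, then \eqref{eq:big} and the definition of $\hat m$ force $\Xi\ge z_*\tau_0$. By Proposition \ref{prop:q},
\[
|\hat q_{\hat m}-q|\le C\,\Xi+\sum_{m\in\mathcal M:\ |c_m(\ff)|\ge\tau_0}|\hat q_m-q|\preceq\varepsilon+\beta.
\]
The second bound follows from \eqref{eq:lin}, \eqref{eq:Phi} and
\[
\nk{\hat\ff-\fT}\le|\hat q_{\hat m}|\,\nk{\mathbf A^\lambda\av\Y-\ff^\circ}+|\hat q_{\hat m}-q|\,\nk{\ff^\circ},
\]
where $|\hat q_{\hat m}|$ and $\nk{\ff^\circ}$ are bounded. For the third, \eqref{eq:fT} and Hoeffding's inequality give $\nk{\fT-\ff}\le C(|\av w|+|\av b|)\preceq J^{-1/2}$.\qed

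\subsection{Proof of Theorem \ref{th:lower}}

It suffices to obtain each term separately. We use the classical reductions to a hypercube and to two hypotheses \cite{Tsy}. Fix $R>\tau$ with $2^sR^2<L$, and let $f_*(t)=Re^{2\pi it}$. Below, $\delta>0$ is a small constant, and $\alpha_j=b_j=0$.

\paragraph{The term $\Phi$.} Take $a_j=0$ and Gaussian noise of covariance $\gamma\,\mathrm{Id}_{2k}$. Then $\fT=\ff$ and $d(\xx,\ff)\le\nk{\xx-\ff}$, so it is enough to treat the loss $d$. Let $n=\min\{\lambda,\lfloor\frac{k-1}2\rfloor\}$ and
\[
f_\omega(t)=f_*(t)+\delta\varepsilon\sum_{m=1}^n\omega_me^{-2\pi imt},\qquad\omega\in\{-1,1\}^n.
\]
These curves satisfy Assumption \ref{ass:f} for small $\delta$, because $\varepsilon^2\lambda^{2s+1}\le C$.

Given $\xx\in\CC^k$, let $\xx^\sharp$ be the projection of $R(\xx-c_0(\xx))/c_1(\xx)$ on the ball $\{\nk\cdot\le\sqrt L\}$, which contains every $\ff_\omega$. Put $\xx^\sharp=0$ if $c_1(\xx)=0$. We claim that
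\[
\nk{\xx^\sharp-\ff_\omega}\le C\,d(\xx,\ff_\omega).
\]
This is clear if $d:=d(\xx,\ff_\omega)>R/2$. Otherwise, some multiple $\xx'$ of $\xx-c_0(\xx)$ is at distance $d$ from $\ff_\omega$. Then $|c_1(\xx')-R|\le d$, and so $\nk{R\xx'/c_1(\xx')-\ff_\omega}\le Cd$, which proves the claim.

It remains to bound from below the risk for $\ff_\omega$ in the norm $\nk\cdot$. The statistics $\varepsilon^{-1}\re c_{-m}(\av\Y)$, $1\le m\le n$, are sufficient and independent, with laws $\mathcal N(\delta\omega_m,1)$. Under the uniform prior, the quadratic Bayes risk for each $\omega_m$ is a positive number depending only on $\delta$. The Bayes risk for $\ff_\omega$ is therefore at least $cn\varepsilon^2\ge c\Phi$.

\paragraph{The term $\beta^2$.} Put $\sigma^2=\delta\beta$. Let $\eta_j=\pm\sigma$ with equal probabilities in the general setting, and $\eta_j\sim\mathcal N(0,\sigma^2)$ in the Gaussian setting. The first hypothesis is
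\[
f=f_*,\qquad a_j=0,\qquad\bzeta_j=\eta_j\ff_*.
\]
The largest covariance eigenvalue is $\sigma^2kR^2\le\gamma$. We have $\Y_j=(1+\eta_j)\ff_*$, and both $\ff$ and $\fT$ equal $\ff_*$.

Fix $\eta_0\in(0,\frac12)$ such that $|\log(1+x)|\le A/4$ for $|x|\le\eta_0$. For small $\delta$, the event $\{\max_j|\eta_j|\le\eta_0\}$ has probability at least $\frac12$. In the Gaussian setting this holds because its complement has probability at most $2J\exp(-\eta_0^2\log J/(2\delta))$. Let $\eta^\circ_j$ be independent copies of $\eta_1$ conditioned on $|\eta_1|\le\eta_0$. By symmetry,
\[
m_0:=\E\log(1+\eta^\circ_1)=\tfrac12\E\log\big(1-(\eta^\circ_1)^2\big)\in[-C\sigma^2,-c\sigma^2].
\]
The second hypothesis is
\[
f=e^{m_0}f_*,\qquad a_j=\log(1+\eta^\circ_j)-m_0,\qquad\bzeta_j=0.
\]
It satisfies our assumptions for small $\delta$, and gives $\Y_j=(1+\eta^\circ_j)\ff_*$. The two laws of the data thus satisfy $\PP_1\ge\frac12\PP_2$.

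Under the second hypothesis the target is $e^S\ff_*$, where $S=m_0$ for $\ff$ and $S=m_0+\av a$ for $\fT$. In both cases $S$ is bounded with mean $m_0$. For any estimator, the sum of the two risks is at least
\[
\tfrac12\E_2\big[\nk{\hat\ff-\ff_*}^2+\nk{\hat\ff-e^S\ff_*}^2\big]\ge\tfrac14R^2\,\E_2(e^S-1)^2\ge cm_0^2\ge c\beta^2.
\]

\paragraph{The term $1/J$.} Let $\omega_j=\pm1$ be i.i.d.\ with mean $h\in\{0,\delta J^{-1/2}\}$. Take $f=e^{hA/4}f_*$, $a_j=(\omega_j-h)A/4$ and $\bzeta_j=0$. Then $\Y_j=e^{\omega_jA/4}\ff_*$. The $\chi^2$ divergence between the two laws of the data is $(1+\delta^2/J)^J-1\le e^{\delta^2}-1$, so their total variation distance is at most $\frac12$. The two values of $\ff$ are at distance at least $cJ^{-1/2}$. Hence $\mathcal R_3\ge c/J$.\qed

\section{Technical lemmas}\label{app:tech}

\begin{lemma}\label{lem:alias}
Under Assumption \ref{ass:f}, inequality \eqref{eq:sob} holds with $L_1=L\big(1+2^{s+1}\sum_{l\ge1}l^{-2s}\big)$.
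\end{lemma}

\begin{proof}
As $s>\frac12$, the Fourier series of $f$ converges absolutely, and $c_m(\ff)=\sum_{l\in\Z}f_{m+lk}$. For $m\in\Z_k$ and $l\ne0$ we have $|m+lk|\ge|l|k/2$, hence $(1+m^2)/(1+(m+lk)^2)\le2/l^2$. By the Cauchy--Schwarz inequality,
\[
(1+m^2)^s|c_m(\ff)|^2\le\frac{L_1}{L}\sum_{l\in\Z}\big(1+(m+lk)^2\big)^s|f_{m+lk}|^2.
\]
Summing over $m\in\Z_k$ gives the result.
\end{proof}

\begin{lemma}\label{lem:walsh}
Let $E\subset\CC$ be compact, with connected complement and non-empty interior, and let $\Psi$ be holomorphic on an open set containing $E$. For every $D\ge0$ there is $\Psi_D\in\CC[x]$ of degree at most $D$ such that $\sup_E|\Psi-\Psi_D|\le Ce^{-cD}$, and the moduli of its coefficients have sum at most $C^{D+1}$. The constants depend only on $E$ and $\Psi$.
\end{lemma}

\begin{proof}
The approximation statement is the Bernstein--Walsh theorem \cite[Section 6.3]{Ransford}. The $\Psi_D$ are then uniformly bounded on a disc contained in $E$. By Cauchy's estimates, their Taylor coefficients at its center are at most $C^{D+1}$. Expanding again around $0$ gives the bound on the coefficients.
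\end{proof}

The last lemma computes the quantities \eqref{eq:I}. Let $U=1+\eta$ be as in a scalar model, with $|\rho|<v$. Define
\[
\chi=\frac{v-\rho}{v^2-|\rho|^2},\qquad\mu=\re\chi,\qquad\nu=\nu_1+i\nu_2=\Log\frac{v^2-|\rho|^2}{(v-\rho)^2}.
\]

\begin{lemma}\label{lem:gauss}
There is a constant $\kappa_0>0$ with the following property. Suppose that $|\rho|\le\kappa v$ with $\kappa\le\kappa_0$, and that $T\ge4/v$, $2|\rho|T\le\frac14$ and $e^{-T/4}\le\kappa^4$. Define $\sa_n$ by \eqref{eq:a}, $\sd_n=\sa_n-\st_n$, and $I_n$ by \eqref{eq:I}. Then $\mu\asymp1/v$, $\nu=O(\kappa)$ and $\rho=\nu/(2\mu)+O(v\kappa^2)$. Moreover,
\begin{gather}
|\sa_n|,|\sd_n|\le C,\qquad|\sa_0|,|\sa_2|\ge c,\qquad|\sd_0|,|\sd_1|\ge ce^{-2\mu},\label{eq:denom}\\
I_0=\mu-\frac\nu2+O(\kappa^2),\qquad\re(I_1+I_2-2I_0)=-\frac{\nu_1^3}{6}+O(\kappa^4).\label{eq:exp}
\end{gather}
\end{lemma}

\begin{proof}
Put $u=1/\mu$, $y=\tan(\nu_2/2)$ and $\rho^*=e^\nu\rho$. The definitions give
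\begin{equation}\label{eq:alg}
\begin{gathered}
\rho=\frac u2(1-e^{-\nu}),\qquad\rho^*=\frac u2(e^\nu-1),\qquad v=\frac u2(1+e^{-\nu_1}),\qquad\chi=\mu(1-iy),\\
v\bar\chi+\bar\rho\chi=1,\qquad ve^\nu-\rho^*=1/\chi,\qquad(1-iy)e^\nu=(1+iy)e^{\nu_1}.
\end{gathered}
\end{equation}
The assertions on $\mu$, $\nu$ and $\rho$ follow. Also $u\le C$ and $\mu\le2/v\le T/2$.

\emph{The integrals $\st_n$.} We decompose the Gaussian law into elliptic shells, as in Newton's classical computation of the field of an ellipsoid. The density of $\eta$ is
\[
\frac{e^{-Q(x)}}{\pi\sqrt{v^2-|\rho|^2}},\qquad Q(x)=\frac{v|x|^2-\re(\bar\rho x^2)}{v^2-|\rho|^2}.
\]
With $\partial,\bar\partial$ the Wirtinger derivatives, $Q(1)=\mu$ and $\partial Q(1)=\bar\chi$. Let $t$ be standard exponential and $\vartheta$ an independent uniform angle. We can write $\eta=\sqrt t\,(b_+e^{i\vartheta}+b_-e^{-i\vartheta})$, where $|b_+|>|b_-|$, $|b_+|^2+|b_-|^2=v$ and $2b_+b_-=\rho$. Then $Q(\eta)=t$, and the mean of $1/(x+\eta)$ over $\vartheta$ is
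\[
\frac1{2\pi i}\oint_{|\omega|=1}\frac{d\omega}{\sqrt t\,b_+\omega^2+x\omega+\sqrt t\,b_-}.
\]
The denominator vanishes on the unit circle only if $Q(x)=t$. If $Q(x)<t$, both roots are inside the circle, as they are for $x=0$, and the integral is zero. If $Q(x)>t$, exactly one root is inside, and the integral is the branch of $(x^2-2\rho t)^{-1/2}$ equivalent to $1/x$ at infinity. So for $x$ near $1$, with the principal branch,
\[
\E\frac1{x+\eta}=\int_0^{Q(x)}e^{-t}(x^2-2\rho t)^{-1/2}dt.
\]
In the sense of distributions, $\partial(1/x)=-\mathrm{p.v.}\,x^{-2}$ and $\bar\partial(1/x)$ is $\pi$ times the Dirac mass at $0$. Evaluating the last display and its $\partial$-derivative at $x=1$, and using $1-2\rho\mu=e^{-\nu}$, we get
\[
\st_0=\int_0^\mu e^{-t}(1-2\rho t)^{-1/2}dt,\qquad\st_2=\int_0^\mu e^{-t}(1-2\rho t)^{-3/2}dt-\bar\chi e^{-\mu+\nu/2}.
\]
The density $p_U$ of $U$ satisfies $(\bar x-1)p_U=-(v\partial+\bar\rho\bar\partial)p_U$ and $\pi p_U(0)=\chi e^{-\mu+\nu/2}$. Integrating the first identity against $1/x$ gives
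\[
\st_1=\st_0-v\st_2+\bar\rho\chi e^{-\mu+\nu/2}.
\]

\emph{The differences $\sd_n$.} Let $h_p^*=\int_0^{T-\mu}e^{-t}(1-2\rho^*t)^{\frac12-p}dt$. An integration by parts gives
\begin{equation}\label{eq:ibp}
h_1^*=1+\rho^*h_2^*+O(e^{-T/2}).
\end{equation}
Since $1-2\rho(\mu+t)=e^{-\nu}(1-2\rho^*t)$, we obtain from \eqref{eq:alg} and \eqref{eq:ibp}
\begin{align*}
e^{\mu-\nu/2}\sd_0&=h_1^*,\qquad\qquad e^{\mu-\nu/2}\sd_2=e^\nu h_2^*+\bar\chi,\\
e^{\mu-\nu/2}\sd_1&=h_1^*-ve^\nu h_2^*-v\bar\chi-\bar\rho\chi=-h_2^*/\chi+O(e^{-T/2}).
\end{align*}
Taylor's formula under the integral sign gives
\[
h_1=1+\rho+3\rho^2+15\rho^3+O(\epsilon),\qquad h_2=1+3\rho+15\rho^2+105\rho^3+O(\epsilon),
\]
with $\epsilon=(v\kappa)^4+T^3e^{-T/2}$. The same formulas hold for $h^*_p$ with $\rho^*$ in place of $\rho$. Note that $(1+\mu)\epsilon=O(\kappa^4)$. In particular, the $h_p$ and $h_p^*$ are $1+O(\kappa)$, and \eqref{eq:denom} follows.

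From now on, $\simeq$ denotes equality up to $O(\kappa^4)$. Put $g=h_2/h_1$ and $g^*=h_2^*/h_1^*$. Then $I_1\simeq1+\chi(1-vg)/g^*$. By \eqref{eq:ibp}, $I_2\simeq-1+\big(\bar\chi+(e^\nu-\bar\chi\rho^*)g^*\big)/g$. With \eqref{eq:alg}, we arrive at
\begin{equation}\label{eq:sym}
\begin{aligned}
I_0&=\mu-\frac\nu2+\Log\frac{h_1}{h_1^*},\\
I_1&\simeq1+(1-iy)\Big(\frac\mu{g^*}-\frac{1+e^{-\nu_1}}2\,\frac g{g^*}\Big),\\
I_2&\simeq-1+(1+iy)\Big(\frac\mu g+\frac{1+e^{\nu_1}}2\,\frac{g^*}g\Big).
\end{aligned}
\end{equation}

\emph{Expansion to third order.} The expansions of $h_1$ and $h_2$ give
\[
\Log h_1=\rho+\tfrac52\rho^2+\cdots,\qquad\Log g=2\rho+8\rho^2+\cdots,\qquad1/g=1-2\rho-6\rho^2-42\rho^3+O(\epsilon),
\]
where the dots stand for a fixed multiple of $\rho^3$ plus $O(\epsilon)$. Let $\Delta=e^\nu-1$. Then $\rho^*=u\Delta/2$, and
\[
\rho-\rho^*\simeq\tfrac u2(-\Delta^2+\Delta^3),\qquad\rho^2-\rho^{*2}\simeq-\tfrac12u^2\Delta^3,\qquad\rho^3-\rho^{*3}\simeq0.
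\]
Consequently,
\begin{align*}
\Log(h_1/h_1^*)&\simeq-\tfrac12u\Delta^2+\tfrac12u\Delta^3-\tfrac54u^2\Delta^3,\\
g/g^*&\simeq1-u\Delta^2+u\Delta^3-4u^2\Delta^3,\\
\mu/g^*&\simeq\mu-\Delta-\tfrac32u\Delta^2-\tfrac{21}4u^2\Delta^3.
\end{align*}
The first line proves the first part of \eqref{eq:exp}. In $I_1-I_0$, the terms $-\frac12u\Delta^2$ and $-\frac54u^2\Delta^3$ cancel, which leaves
\[
I_1-I_0\simeq-i\mu y+1+\frac\nu2-(1-iy)\Big(\Delta+\frac{1+e^{-\nu_1}}2\Big)+\frac u2\Delta^2(iy-\nu_1-3\Delta).
\]
By \eqref{eq:alg}, $\re[(1-iy)\Delta]=e^{\nu_1}-1$. Hence
\[
\re(I_1-I_0)\simeq\phi(\nu_1)+u\,\Pi(\nu),
\]
where $\phi(x)=\frac32-e^x-\frac12e^{-x}+\frac x2$ and $\Pi(\nu)=-\re\big[\nu^2(2\nu_1+\frac54i\nu_2)\big]$. The function $\Pi$ is odd.

This expansion does not use the sign of $u$. By \eqref{eq:alg}, the substitution $(\mu,\nu)\mapsto(-\mu,-\nu)$ exchanges $\rho$ and $\rho^*$, and hence the Taylor polynomials of $h_p$ and $h_p^*$. In \eqref{eq:sym} it turns the expression for $I_0$ into that for $-I_0$, and the expression for $I_1$ into that for $-I_2$. The same calculation therefore gives
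\[
\re(I_2-I_0)\simeq-\phi(-\nu_1)-u\,\Pi(\nu).
\]
Adding the two relations,
\[
\re(I_1+I_2-2I_0)\simeq\phi(\nu_1)-\phi(-\nu_1)=\nu_1-\sinh\nu_1\simeq-\nu_1^3/6.\qedhere
\]
\end{proof}

\end{document}
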